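# ON THE DEPENDENCE OF A BLOCK-ITERATIVE PROJECTION METHOD ON ITS WEIGHTS AND RELAXATION PARAMETERS

Claude

*Autonomous unpublished manuscript*

Two runs of the block-iterative projection method on a consistent convex feasibility problem in a Hilbert space are compared. They share the initial point and the blocks, but use different weights and different relaxation parameters in $]0,2[$. Their iterates and their feasible limits are shown to differ by at most an explicit function of a hyperbolic distance between the parameters, times the distance from the initial point to the feasible set. No regularity of the sets is needed. The bounds are best possible in dimension at least five if the number of sets is unrestricted. For cyclic runs in sufficiently high dimension, the limits which finitely many parameter choices can produce on one problem are characterized, up to arbitrarily small errors, by a semidefinite condition of Nevanlinna–Pick type.

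KEY WORDS: Convex feasibility problem, block-iterative projection method, relaxation parameter, sensitivity, Schwarz–Pick inequality, Nevanlinna–Pick interpolation.

## 1. INTRODUCTION

Let $\{Q_i\mid i\in I\}$ be finitely many closed convex subsets of a real Hilbert space $X$, and let $P_i$ be the orthogonal projection onto $Q_i$. We assume throughout that $Q:=\bigcap_{i\in I}Q_i$ is nonempty. The *block-iterative projection* (BIP) method of Aharoni and Censor [2] looks for a point of $Q$ by the recursion

$$x^{k+1}=x^k+\lambda_k\Big(\sum_{i\in I}w_k(i)P_ix^k-x^k\Big),\qquad k\in\mathbb N_0. \tag{1.1}$$

The weights $w_k(i)$ are nonnegative and sum to one, and the relaxation parameters $\lambda_k$ are taken in $]0,2[$. The set $J_k=\{i\mid w_k(i)>0\}$ is the *block* used at step $k$.

Convergence theorems such as those of [2, 4, 6] leave the user a wide choice of parameters, but they do not say how this choice affects the solution obtained. That it has an effect can be seen in a table of Butnariu and Censor [6, Example 4.6]. For three half-planes and a fixed initial point, the computed solution moves steadily from $(-5.07,\,0.449)$ to $(-5.26,\,0.523)$ as a constant relaxation parameter grows from $0.2$ to $2$. The table was compiled in order to count iterations, but it suggests another question. *How far, and in what manner, can the limit of a BIP procedure move when its weights and relaxation parameters are changed?*

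In this note we answer this question in terms of a metric $\rho$ on the parameters of one step. For equal weights and relaxation parameters $\lambda,\mu$, it is the hyperbolic distance between the points $1-\lambda$ and $1-\mu$ of the unit disc. Suppose that two procedures have the same initial point and the same blocks, and that their parameters are within distance $r$ at every step. We prove (Theorem 3.2) that their iterates, and their weak limits if these exist and lie in $Q$, satisfy

$$\|x^k-y^k\|\le 2t\cdot d(x^0,Q),\qquad \|x^*-y^*\|\le \frac{2t\sqrt{1+2t^2}}{1+t^2}\cdot d(x^0,Q),\qquad t=\tanh\frac r2 . \tag{1.2}$$

Both factors are at most $r$. Thus the dependence on the parameters is Lipschitz, with a constant which involves neither the shape of the sets, nor their number, nor the dimension, nor $k$.

We then consider $N$ cyclic procedures at once. For $\dim X\ge 2N+1$ we determine, up to arbitrarily small errors, all $N$-tuples of limits which they can produce on a common problem (Theorem 4.3). It follows that, for $\dim X\geq5$ and an unrestricted number of sets, both bounds in (1.2) are sharp for every pair of parameter choices (Corollary 4.5). It also follows that, in infinite dimension, every small curve obeying a slightly stronger Lipschitz bound approximates, on compact intervals, the limit as a function of $\lambda$ for some problem (Corollary 4.6).

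The usual way to compare two runs is to regard one as a perturbation of the other, as in the theory of summable perturbations [7]. This bounds $\|x^k-y^k\|$ by a sum of the residuals $\|P_iy^n-y^n\|$, each multiplied by the corresponding change of parameters. In general, however, only the squares of the residuals are known to be summable. Summability of the displacements themselves was proved by Güntürk and Thao [11] for innately regular families of subspaces; see [5] for polyhedral cones and for limiting examples. The constants in such results depend on the geometry of the sets. A different regime, in which the problem is inconsistent and the relaxation parameter tends to zero, is studied in [8, 3, 9]. We know of no earlier Lipschitz estimate which is uniform both in the sets and in $k$.

Three known ideas enter our arguments. The metric $\rho$ is derived from Thompson's metric [13] on positive definite matrices. The form of the results is modelled on the Schwarz–Pick lemma and on Pick's interpolation theorem [1], although the iterates are in general not analytic in the parameters. Describing worst cases by Gram matrices is the idea behind performance estimation [10, 12].

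## 2. PRELIMINARIES

**2.1** A step of (1.1) with a block of $s$ sets is determined by its *coefficient vector* $c=(\lambda_kw_k(i))_{i\in J_k}$, which belongs to

$$\Omega_s=\Big\{c\in\mathbb R^s\ \Big|\ c_i>0,\ \sum_i c_i<2\Big\}.$$

The step is the map $x\mapsto x-\sum_i c_i(x-P_ix)$. It is nonexpansive, being a convex combination of the identity and of the reflections $2P_i-\mathrm{Id}$. With $c\in\Omega_s$ we associate the symmetric matrix

$$A(c)=\operatorname{diag}(2/c_1,\dots,2/c_s)-\mathbf 1\mathbf 1^{T},\qquad \mathbf 1=(1,\dots,1)^T. \tag{2.1}$$

If $\lambda=\sum_ic_i$, then $(\sum_i\xi_i)^2\le\lambda\sum_i\xi_i^2/c_i$ for all $\xi\in\mathbb R^s$. Hence, in the order of quadratic forms,

$$A(c)\succeq(2-\lambda)\operatorname{diag}(1/c_i)\succ0 . \tag{2.2}$$

We define $\rho(c,c')$ as the least $r\ge0$ for which

$$e^{-2r}A(c)\preceq A(c')\preceq e^{2r}A(c). \tag{2.3}$$

This is a metric on $\Omega_s$. For $s=1$ we have $\Omega_1=\,]0,2[$ and

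$$\rho(\lambda,\mu)=\frac12\Big|\log\frac{\lambda(2-\mu)}{\mu(2-\lambda)}\Big|=|\operatorname{artanh}(1-\lambda)-\operatorname{artanh}(1-\mu)|.$$

**2.2** The metric is easy to estimate for larger blocks as well.

PROPOSITION *(i) If $w$ is a vector of positive weights with sum one, then $\rho(\lambda w,\mu w)=\rho(\lambda,\mu)$.*

*(ii) If $c,c'\in\Omega_s$ have coordinate sums at most $\Lambda<2$, and $\theta^{-1}\le c_i/c_i'\le\theta$ for all $i$, then $\rho(c,c')\le(\theta-1)/(2-\Lambda)$.*

*Proof* (i) Let $W=\operatorname{diag}(w_i)$ and $v=W^{1/2}\mathbf 1$. Then $\|v\|=1$ and $W^{1/2}A(\lambda w)W^{1/2}=(2/\lambda)\mathrm{Id}-vv^T$. This matrix acts as $2/\lambda-1$ on $v$ and as $2/\lambda$ on $v^\perp$. When $\lambda$ is replaced by $\mu$, the logarithm of the first number changes at least as much as that of the second, and it changes by $2\rho(\lambda,\mu)$.

(ii) By (2.2),

$$A(c')-A(c)\preceq2(\theta-1)\operatorname{diag}(1/c_i)\preceq\frac{2(\theta-1)}{2-\Lambda}A(c).$$

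The same holds with $c$ and $c'$ interchanged. Now use $1+2u\le e^{2u}$. ■

**2.3** For $U,V\in X^s$ we write $\langle U,V\rangle=\sum_i\langle U_i,V_i\rangle$. An $s\times s$ matrix $B$ acts on $X^s$ by $(BU)_i=\sum_{i'}B_{ii'}U_{i'}$. The next result compares two steps made with different coefficient vectors.

LEMMA *Consider a block $Q_1,\dots,Q_s$, vectors $c,c'\in\Omega_s$ and points $x,y\in X$. Put $A=A(c)$, $A'=A(c')$ and*

$$U_i=c_i(x-P_ix),\quad V_i=c_i'(y-P_iy),\quad x^+=x-\sum_iU_i,\quad y^+=y-\sum_iV_i .$$

*Then*

$$\|x^+-y^+\|^2\le\|x-y\|^2+\langle U,(A+A')V\rangle-\langle U,AU\rangle-\langle V,A'V\rangle, \tag{2.4}$$

*and, for every $z\in Q_1\cap\dots\cap Q_s$,*

$$\|x^+-z\|^2\le\|x-z\|^2-\langle U,AU\rangle. \tag{2.5}$$

*Both relations are equalities if the sets of the block are affine.*

*Proof* We have

$$\|x^+-y^+\|^2=\|x-y\|^2-2\sum_i\langle U_i-V_i,x-y\rangle+\Big\|\sum_iU_i-\sum_iV_i\Big\|^2 .$$

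In the $i$-th term of the middle sum substitute $x-y=(P_ix-P_iy)+U_i/c_i-V_i/c_i'$. By (2.1), the result is the right-hand side of (2.4) minus

$$2\sum_i\big(\langle U_i,P_ix-P_iy\rangle+\langle V_i,P_iy-P_ix\rangle\big).$$

Each of these inner products is nonnegative, because $\langle u-P_iu,P_iu-q\rangle\ge0$ for $u\in X$ and $q\in Q_i$. Each vanishes if $Q_i$ is affine. This proves (2.4). For $y=z$ we have $V=0$, which gives (2.5). ■

## 3. A COMPARISON OF TWO BIP PROCEDURES

**3.1** In this section the two procedures may change their blocks and their parameters at every step. The argument uses only the values which the parameters actually take, so it also covers point-dependent choices. We put

$$\Phi(r)=\frac{2t\sqrt{1+2t^2}}{1+t^2},\qquad t=\tanh\frac r2 .$$

Note that $\Phi(r)\le2t\le r$, that $\Phi(r)/r\to1$ as $r\to0$, and that $\Phi(r)\to\sqrt3$ as $r\to\infty$.

**3.2** THEOREM *Let $\{x^k\}$ and $\{y^k\}$ be generated by two BIP procedures with the same initial point $x^0$ and the same blocks $J_k$. Suppose that their coefficient vectors satisfy $\rho(c_k,c_k')\le r$ for all $k$. Then:*

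*a) For every $k$, $\ \|x^k-y^k\|\le2\tanh(r/2)\cdot d(x^0,Q)$.*

*b) If the sequences converge weakly to points $x^*,y^*\in Q$, then $\|x^*-y^*\|\le\Phi(r)\cdot d(x^0,Q)$.*

*Proof* The sequences coincide if $r=0$ or $x^0\in Q$. Otherwise, after a translation and a dilation, we may assume that $\|x^0\|=1$ and that the origin is the point of $Q$ nearest to $x^0$.

Consider one step, with the notation of Lemma 2.3. By (2.3) there is an invertible matrix $R$ such that $A=R^TR$ and $A'=R^T\operatorname{diag}(\theta_i)R$, where $e^{-2r}\le\theta_i\le e^{2r}$. For $\tilde U=RU$ and $\tilde V=RV$ we have

$$(1+\theta_i)\langle\tilde U_i,\tilde V_i\rangle\le\frac{1+\theta_i}{2\sqrt{\theta_i}}\big(\|\tilde U_i\|^2+\theta_i\|\tilde V_i\|^2\big).$$

The fraction is at most $\cosh r$. Summation over $i$ gives

$$\langle U,(A+A')V\rangle\le\cosh r\cdot\big(\langle U,AU\rangle+\langle V,A'V\rangle\big). \tag{3.1}$$

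Let $S_k$ be the sum of the quantities $\langle U,AU\rangle+\langle V,A'V\rangle$ over the first $k$ steps. Since $\cosh r-1=2t^2/(1-t^2)$, formulae (2.4) and (3.1) imply

$$(1-t^2)\|x^k-y^k\|^2\le2t^2S_k. \tag{3.2}$$

Applying (2.5) to each sequence, we obtain for all $z,z'\in Q$

$$S_k\le\|x^0-z\|^2-\|x^k-z\|^2+\|x^0-z'\|^2-\|y^k-z'\|^2. \tag{3.3}$$

a) With $z=z'=0$, formula (3.3) yields $S_k\le2-\frac12\|x^k-y^k\|^2$. Inserting this in (3.2) gives $\|x^k-y^k\|^2\le4t^2$.

b) Put $S=\lim_kS_k$, $\ \delta=\frac12\|x^*-y^*\|$ and $a=\frac12\|x^*+y^*\|$. We pass to the limit in (3.2) and (3.3), using the weak lower semicontinuity of the norm. From (3.2) we get $S\ge2\delta^2(t^{-2}-1)$. In (3.3) we take first $z=z'=0$, and then $z=y^*$, $z'=x^*$. By the parallelogram law,

$$S\le2-2a^2-2\delta^2,\qquad S\le\|x^0-y^*\|^2+\|x^0-x^*\|^2-8\delta^2\le2(1+a)^2-6\delta^2 . \tag{3.4}$$

Consequently,

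$$\delta^2\le t^2(1-a^2)\qquad\text{and}\qquad\delta^2\le\frac{t^2(1+a)^2}{1+2t^2}. \tag{3.5}$$

The first bound decreases with $a$ and the second increases. At $a=t^2/(1+t^2)$ both equal $t^2(1+2t^2)/(1+t^2)^2$. Hence $2\delta\le\Phi(r)$. ■

**3.3** The inequalities (3.4) do not use any relation between the two procedures. Since $S\ge0$, they imply (3.5) with $t=1$. Therefore all the weak limits in $Q$ which BIP procedures can reach from $x^0$, with whatever blocks and parameters, form a set of diameter at most $\sqrt3\,d(x^0,Q)$. Corollary 4.5, with $r\to\infty$, shows that $\sqrt3$ cannot be lowered.

**3.4** Many results on projection methods use only the firm nonexpansiveness of the $P_i$. This property is not enough for Theorem 3.2(a).

*Example* Identify $\mathbb R^2$ with $\mathbb C$, and let $F$ be multiplication by $(1+e^{\mathrm i\varphi})/2$, with $\varphi>0$ small. Then $F$ is firmly nonexpansive and its only fixed point is $0$. The relaxed operator $(1-\lambda)\mathrm{Id}+\lambda F$ is multiplication by $\exp(\mathrm i\lambda\varphi/2+O(\varphi^2))$.

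Fix $\lambda\ne\mu$, start from $x^0=1$, and take $\varphi=2\pi/(k|\lambda-\mu|)$. As $k\to\infty$, the $k$-th iterates for $\lambda$ and for $\mu$ tend to opposite points of the unit circle. Their distance tends to $2$, however close $\lambda$ and $\mu$ are.

## 4. A CHARACTERIZATION OF THE POSSIBLE LIMITS

**4.1** We now show that, for procedures with constant coefficient vectors, Lemma 2.3 accounts for all restrictions on the limits.

By an *$s$-system* we mean a finite list of blocks, each consisting of $s$ closed convex sets, such that the intersection $Q$ of all the sets is nonempty. A set may be repeated. For $c\in\Omega_s$, the *cyclic procedure with vector $c$* goes through the list periodically and gives the coefficient $c_i$ to the $i$-th set of each block. One pass through the list is a *sweep*. The case $s=1$ is the classical relaxation method, and a list with one block gives the simultaneous method.

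By (2.2) and (2.5), the vectors $U$ of such a procedure tend to zero. Hence $x^{k+1}-x^k\to0$ and $d(x^k,Q_i)\to0$ for every $i$, so that all weak cluster points lie in $Q$. By (2.5) the sequence is Fejér monotone with respect to $Q$. It therefore converges weakly to a point of $Q$ (cf. [4, Theorem 2.16]), which we denote by $x^*(c)$.

Fix $c^1,\dots,c^N\in\Omega_s$ and put $A_j=A(c^j)$. For a symmetric matrix $\Gamma$ of order $Ns$, partitioned into $s\times s$ submatrices $\Gamma_{jl}$, define the linear functions

$$D_j(\Gamma)=\operatorname{tr}(A_j\Gamma_{jj}),\qquad E_{jl}(\Gamma)=\operatorname{tr}\big((A_j+A_l)\Gamma_{jl}\big)-D_j(\Gamma)-D_l(\Gamma). \tag{4.1}$$

Suppose that a block is applied to points $x_1,\dots,x_N$, with the vector $c^j$ used for $x_j$. Let $\Gamma$ be the Gram matrix of the $Ns$ vectors $U^j_i=c^j_i(x_j-P_ix_j)$. Lemma 2.3 then says that $\|x_j-x_l\|^2$ increases by at most $E_{jl}(\Gamma)$. It also says that $\|x_j-z\|^2$ decreases by at least $D_j(\Gamma)$ whenever $z$ lies in all sets of the block.

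**4.2** The following converse is our main construction.

PROPOSITION *Let $x^0,\ q_1,\dots,q_N,\ z_0,\dots,z_M\in X$, where $M\ge0$ and $\dim X\ge N+M+1$. Suppose that some $\Gamma\succeq0$ satisfies*

$$\|q_j-q_l\|^2\le E_{jl}(\Gamma),\qquad(1\le j<l\le N), \tag{4.2}$$

$$\|q_j-z_l\|^2\le\|x^0-z_l\|^2-D_j(\Gamma),\qquad(1\le j\le N,\ 0\le l\le M). \tag{4.3}$$

*Then for every $\varepsilon>0$ there are an $s$-system of hyperplanes and half-spaces and points $z_l'\in Q$, with $z_0'=z_0$ and $\|z_l'-z_l\|\le\varepsilon$, having the following property. If $y_j$ is obtained from $x^0$ by one sweep with the vector $c^j$, then, for all indices,*

$$\big|\,\|y_j-y_l\|-\|q_j-q_l\|\,\big|\le4\varepsilon,\qquad\big|\,\|y_j-z_l'\|-\|q_j-z_l\|\,\big|\le4\varepsilon. \tag{4.4}$$

*Proof* We may assume that $z_0=0$.

*Step 1: A nondegenerate configuration.* Let $G_0$ be the Gram matrix of $(x^0,\dots,x^0,z_1,\dots,z_M)$, with $x^0$ repeated $N$ times, and let $G_1$ be that of $(q_1,\dots,q_N,z_1,\dots,z_M)$. Put

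$$G(\sigma)=(1-\sigma)G_0+\sigma G_1+\varepsilon^2\mathrm{Id},\qquad 0\le\sigma\le1 .$$

Choose subspaces $Y\subset Z$ of $X$, of dimensions $N+M$ and $N+M+1$, such that $Y$ contains $x^0,z_1,\dots,z_M$. The linear map $\mathbb R^{N+M}\to Y$ whose columns are $x^0,\dots,x^0,z_1,\dots,z_M$ has a polar decomposition $TG_0^{1/2}$, with $T$ an isometry. Denote the columns of $TG(0)^{1/2}$ by $x_1,\dots,x_N,z_1',\dots,z_M'$, and put $z_0'=0$. These columns have Gram matrix $G(0)$. Since $\|G(0)^{1/2}-G_0^{1/2}\|\le\varepsilon$, we have $\|x_j-x^0\|\le\varepsilon$ and $\|z_l'-z_l\|\le\varepsilon$.

We construct the blocks one after another. Every set will contain all the points $z_l'$, and every normal vector will lie in $Z$. Each new block is applied to $x_j$ with the vector $c^j$, and the result, which lies in $Z$, is again called $x_j$.

We call the $N+M+1$ points $x_j,z_l'$ the *configuration*. Their squared mutual distances and the Gram matrix of $(x_1,\dots,x_N,z_1',\dots,z_M')$ are linear functions of each other. Let $\mathcal K$ be the set of symmetric matrices within operator norm $\varepsilon^2/2$ of the segment $\{G(\sigma)\}$. It is a compact set of positive definite matrices.

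In Steps 2 and 3 we assume that the current Gram matrix lies in $\mathcal K$, and $h>0$ is small. The constants in the symbols $O(\cdot)$ are uniform over $\mathcal K$.

*Step 2: Spreading blocks.* Let $\xi=(\xi^j_i)\in\mathbb R^{Ns}$ be given. Choose a unit vector $e\in Z$ orthogonal to the configuration. Since the Gram matrix is invertible, the span of the configuration contains vectors $b_1,\dots,b_s$, of norm $O(1)$, such that

$$\langle b_i,x_j\rangle=\xi^j_i/c^j_i,\qquad\langle b_i,z_l'\rangle=0 .$$

Take as block the hyperplanes $\nu_i^\perp$, where $\nu_i=e+\sqrt h\,b_i$. They contain all the $z_l'$, and

$$U^j_i=\sqrt h\,\xi^j_i\,\nu_i/\|\nu_i\|^2,\qquad\langle\nu_i,\nu_{i'}\rangle=1+O(h).$$

Thus the Gram matrix of the $U_i^j$ is $h\xi\xi^T+O(h^2)$. By the equality case of Lemma 2.3, the block changes $\|x_j-x_l\|^2$ by $hE_{jl}(\xi\xi^T)+O(h^2)$, and it changes $\|x_j-z_l'\|^2$ by $-hD_j(\xi\xi^T)+O(h^2)$.

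*Step 3: Pulling blocks.* Let $\gamma\ge0$, an index $j$, and another point $v$ of the configuration be given. The configuration is affinely independent. Hence there are affine functions $f$ and $g$ on $X$, with gradients in its span, such that $f(v)=-1$, $g(x_j)=1$, and each of them vanishes at all remaining points of the configuration. The norms of these gradients are bounded above, and away from zero, uniformly over $\mathcal K$. Put

$$\lambda=\sum_ic^j_i,\qquad\eta=\frac{h\gamma\|\nabla f\|^2}{2\lambda},\qquad\nu=\nabla f+\eta\nabla g .$$

Take as block $s$ copies of the half-space $\{f+\eta g\le0\}$. It contains every point of the configuration except possibly $x_j$, and $x_j$ is moved to $x_j-\lambda\eta\nu/\|\nu\|^2$. For any other point $u$ of the configuration, $\|x_j-u\|^2$ changes by

$$-\frac{2\lambda\eta}{\|\nu\|^2}\langle\nu,x_j-u\rangle+\frac{\lambda^2\eta^2}{\|\nu\|^2}.$$

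Here $\langle\nu,x_j-u\rangle$ equals $1+\eta$ if $u=v$, and equals $\eta$ otherwise. So the block changes $\|x_j-v\|^2$ by $-h\gamma+O(h^2)$, and every other squared distance by $O(h^2)$.

*Step 4: Assembling the system.* Write $\Gamma$ as a sum of $Ns$ matrices $\xi\xi^T$. A *round* consists of one spreading block for each summand, followed by one pulling block for each inequality in (4.2) and (4.3). The pulling block acts on the pair $x_j,x_l$ or $x_j,z_l'$, respectively, and its $\gamma$ is the difference between the two sides of that inequality.

The first-order changes in one round add up to $h\|q_j-q_l\|^2$ for the pair $x_j,x_l$. They add up to $h(\|q_j-z_l\|^2-\|x^0-z_l\|^2)$ for the pair $x_j,z_l'$. The distances between the $z_l'$ do not change. Hence a round changes the Gram matrix by $h(G_1-G_0)+O(h^2)$.

Take $h=1/n$ and perform $n$ rounds. The number of blocks in a round does not depend on $n$. As long as the Gram matrix has remained in $\mathcal K$, it differs from $G(mh)$ by $O(h)+O(nh^2)=O(h)$ throughout the round following the first $m$ rounds. By induction, if $n$ is large, it never leaves $\mathcal K$, and it ends at $G(1)+O(1/n)$.

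The squared distances corresponding to $G(1)$ exceed those corresponding to $G_1$ by $\varepsilon^2$ or $2\varepsilon^2$. So, for large $n$, the final distances $\|x_j-x_l\|$ and $\|x_j-z_l'\|$ are within $2\varepsilon$ of $\|q_j-q_l\|$ and $\|q_j-z_l\|$, respectively.

Let the system be the list of all the blocks constructed. Each step is nonexpansive, and $x_j$ was initially within $\varepsilon$ of $x^0$. Therefore the final $x_j$ is within $\varepsilon$ of $y_j$, and (4.4) follows. ■

**4.3** We can now state the characterization. The point $p_0$ is an additional point which is required to be feasible.

THEOREM *Let $c^1,\dots,c^N\in\Omega_s$ and $x^0,p_0,p_1,\dots,p_N\in X$, where $\dim X\ge2N+1$. The following are equivalent.*

*a) For every $\varepsilon>0$ there is an $s$-system with $p_0\in Q$ whose cyclic procedures, started at $x^0$, satisfy $\|x^*(c^j)-p_j\|\le\varepsilon$ for $j=1,\dots,N$.*

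*b) Statement (a) holds with systems consisting of hyperplanes and half-spaces.*

*c) There is a positive semidefinite matrix $\Gamma$ of order $Ns$ such that*

$$\|p_j-p_l\|^2\le E_{jl}(\Gamma),\qquad(1\le j<l\le N), \tag{4.5}$$

$$\|p_j-p_l\|^2\le\|x^0-p_l\|^2-D_j(\Gamma),\qquad(1\le j\le N,\ 0\le l\le N). \tag{4.6}$$

*Proof* Clearly (b) implies (a).

Assume (a), and fix $\varepsilon$ and a corresponding system. Let $\Gamma^k$ be the Gram matrix of the vectors $U^j_i$ at step $k$. By (2.5), $\sum_kD_j(\Gamma^k)\le\|x^0-p_0\|^2$ for each $j$. Since the $A_j$ are positive definite, the series $\sum_k\Gamma^k$ converges to a matrix $\Gamma_\varepsilon\succeq0$ whose trace is bounded independently of $\varepsilon$.

Sum (2.4) and (2.5) over all steps and use the weak lower semicontinuity of the norm. This gives

$$\|x^*(c^j)-x^*(c^l)\|^2\le E_{jl}(\Gamma_\varepsilon),\qquad\|x^*(c^j)-z\|^2\le\|x^0-z\|^2-D_j(\Gamma_\varepsilon),\quad(z\in Q).$$

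Take $z=p_0$ and $z=x^*(c^l)$, and let $\varepsilon\to0$ along a sequence for which $\Gamma_\varepsilon$ converges. We obtain (c).

Assume (c). Apply Proposition 4.2 with $M=N$, $q_j=p_j$ and $z_l=p_l$. By (4.4), $\|y_j-z_j'\|\le4\varepsilon$. Since $z_j'\in Q$, formula (2.5) keeps all later iterates of the $j$-th procedure in the closed ball of radius $4\varepsilon$ about $z_j'$. Their weak limit lies in this ball too. Hence $\|x^*(c^j)-p_j\|\le5\varepsilon$, which proves (b). ■

**4.4** To see the relation with Pick's theorem, take $s=1$, $c^j=\lambda_j$, $p_0=0$ and $\|x^0\|=1$, and put $a_j=1-\lambda_j$. Suppose that equality holds in (4.5), and in (4.6) for $l=0$. Then

$$\frac{\Gamma_{jl}}{\lambda_j\lambda_l}=\frac{1-\langle p_j,p_l\rangle}{1-a_ja_l}.$$

The right-hand side is the Pick matrix for mapping the points $a_j$ of the unit disc holomorphically to the points $p_j$ of the unit ball [1].

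This reflects what happens for linear subspaces. There each iterate is a polynomial in a constant parameter $\lambda$, bounded by $\|x^0\|$ on the complex disc $|1-\lambda|\le1$. In that special case Theorem 3.2(a) also follows from the classical Schwarz–Pick lemma. For general convex sets analyticity is lost and the equalities become inequalities, but the estimate survives with the same constant.

**4.5** The case $N=2$ shows that both the metric and the constants in Theorem 3.2 are exact.

COROLLARY *Let $\dim X\ge5$, let $c,c'\in\Omega_s$, and put $r=\rho(c,c')$. Denote by $\{x^k\}$ and $\{y^k\}$ the cyclic procedures with the vectors $c$ and $c'$, started at $x^0$. Then*

$$\sup\frac{\sup_k\|x^k-y^k\|}{d(x^0,Q)}=2\tanh\frac r2,\qquad\sup\frac{\|x^*(c)-x^*(c')\|}{d(x^0,Q)}=\Phi(r),$$

*where the outer suprema are over all $s$-systems of hyperplanes and half-spaces and all $x^0\notin Q$.*

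*Proof* The upper bounds are given by Theorem 3.2, and we may assume that $r>0$. Put $A=A(c)$, $A'=A(c')$ and $t=\tanh(r/2)$.

By the minimality of $r$ in (2.3), there is $\xi\in\mathbb R^s$ with $\xi^TA\xi=1$ and $A'\xi=\theta A\xi$, where $\theta$ is $e^{2r}$ or $e^{-2r}$. Let $\zeta=(\xi,\xi/\sqrt\theta)\in\mathbb R^{2s}$ and $\Gamma=\tau\zeta\zeta^T$, with $\tau>0$. Then

$$D_1(\Gamma)=D_2(\Gamma)=\tau,\qquad E_{12}(\Gamma)=2\tau(\cosh r-1)=\frac{4t^2\tau}{1-t^2}. \tag{4.7}$$

In a plane of $X$ take $x^0=(1,0)$. The systems constructed below have $0\in Q$, so that $d(x^0,Q)\le1$.

For the first supremum take $M=0$, $z_0=0$, $q_1=-q_2=(0,t)$ and $\tau=1-t^2$. Then (4.2) and (4.3) are equalities. By Proposition 4.2, the distance between the two iterates after one sweep can be made arbitrarily close to $2t$.

For the second supremum put

$$a=\frac{t^2}{1+t^2},\qquad\delta=\frac{\Phi(r)}2,\qquad p_0=0,\qquad p_1=(-a,\delta),\qquad p_2=(-a,-\delta),\qquad\tau=1-a^2-\delta^2 .$$

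One has $\delta^2=a(1+a)=t^2(1-a^2)$, and hence $\tau=\delta^2(1-t^2)/t^2$. By (4.7), $E_{12}(\Gamma)=4\delta^2$, which is (4.5). For $l=0$, (4.6) is an equality by the choice of $\tau$. For $l=1,2$ its right-hand side is

$$(1+a)^2+\delta^2-\tau=2a(1+a)+2\delta^2=4\delta^2,$$

so (4.6) holds in these cases as well. By Theorem 4.3, the distance between the two limits can be made arbitrarily close to $2\delta=\Phi(r)$. ■

**4.6** Consider the relaxation method ($s=1$) with $0\in Q$ and $\|x^0\|=1$. By Theorem 3.2, the curve $\lambda\mapsto x^*(\lambda)$ has Lipschitz constant at most $1$ with respect to $\rho$. For small curves this is almost the only restriction.

COROLLARY *Let $X$ be infinite-dimensional, $\|x^0\|=1$ and $0<\beta<1/3$. Let $\psi:\,]0,2[\,\to X$ satisfy*

$$\|\psi(\lambda)\|\le\beta,\qquad\|\psi(\lambda)-\psi(\mu)\|\le(1-3\beta)\,\rho(\lambda,\mu).$$

*Then, for every compact interval $L\subset\,]0,2[$ and every $\varepsilon>0$, there is a $1$-system of hyperplanes and half-spaces with $0\in Q$ such that $\|x^*(\lambda)-\psi(\lambda)\|\le\varepsilon$ for all $\lambda\in L$.*

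*Proof* Choose an $\varepsilon/3$-net $\lambda_1,\dots,\lambda_N$ of $L$ in the metric $\rho$. Put $p_0=0$, $p_j=\psi(\lambda_j)$, $\tau=(1-3\beta)^2$ and $\Gamma_{jl}=\tau(A_jA_l)^{-1/2}$, where $A_j=2/\lambda_j-1$. Then $\Gamma\succeq0$, $D_j(\Gamma)=\tau$, and

$$E_{jl}(\Gamma)=2\tau\big(\cosh\rho(\lambda_j,\lambda_l)-1\big)\ge\tau\rho(\lambda_j,\lambda_l)^2 .$$

This gives (4.5). Condition (4.6) follows from

$$\|x^0-p_l\|^2-\|p_j-p_l\|^2\ge(1-\beta)^2-4\beta^2=(1+\beta)(1-3\beta)\ge\tau .$$

Theorem 4.3 provides a system with $\|x^*(\lambda_j)-\psi(\lambda_j)\|\le\varepsilon/3$ for all $j$. Both curves have Lipschitz constant at most $1$, so the assertion follows. ■

## 5. PRACTICAL CONSIDERATIONS

**5.1** Weights are often rounded, or adjusted during a run. Suppose that the blocks are kept, that $\lambda_k=1$, and that every positive weight at every step is changed by a factor between $1/1.01$ and $1.01$. By Proposition 2.2(ii) and Theorem 3.2, no iterate moves by more than $0.01\cdot d(x^0,Q)$. The changes need not be summable or even tend to zero, and the problem may be arbitrarily ill-conditioned.

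If only a constant relaxation parameter is changed, the worst-case sensitivity is $d(x^0,Q)/(\lambda(2-\lambda))$ per unit change of $\lambda$. It is smallest at $\lambda=1$ and is unbounded at both ends of the interval. The strong overrelaxation which reduced the iteration counts in [6, Example 4.6] can therefore make the computed solution very sensitive to the parameter.

**5.2** The procedures called *almost simultaneous* in [6] are those whose weight functions have a subsequence converging to a positive weight function. The constants of Theorem 3.2 cannot be improved within this class. Indeed, in the examples of Corollary 4.5, after the first sweep we used only inequality (2.5). Both runs may therefore be continued from there by identical simultaneous steps.

**5.3** The extremal systems of Section 4 contain many blocks. For the purely simultaneous method, the Lipschitz constant $1$ is still the best one valid for all parameters. To see this, take the single set $Q=\,]-\infty,0]$ in $\mathbb R$ and $x^0=1$. Then $x^*(1)=0$, while for $1<\mu<2$ we have $x^*(\mu)=1-\mu$. The difference is $\tanh\rho(1,\mu)$, which is asymptotic to $\rho(1,\mu)$ as $\mu\to1$.

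We have not determined the exact analogue of $\Phi$, or of Theorem 4.3, when there is only one block or when the number of sets is fixed in advance.
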